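# Storage Capacity Diverges as the Square Root of the Delay Length in a Hebbian Sequence Memory with Nonuniform Local Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Miyoshi and Okada studied a correlation-type sequence memory with $N$ binary neurons, delays of up to $L$ steps and $N^2$ surviving synapses. By a nonrigorous theory, they found that the storage capacity grows as $(4/\pi)\ln L$ when weak synapses are cut at a common threshold. Capacity here is the largest loading rate with a nonzero steady overlap, the limit $N\to\infty$ being taken first. We keep the neurons, the correlation learning and the total number of synapses, but let a local pruning rule vary between finitely many groups of neurons. First, we prove exact macrodynamical equations for these rules and solve them for uniform pruning. Next, we prove that the best capacity in this class lies between $0.35\sqrt L$ and $1.11\sqrt L$ for every $L\ge20$. For $L\to\infty$ and loading rates $1\le\alpha=o(\sqrt L)$, the best overlap is $(1+o(1))\operatorname{erf}\sqrt{\ln(L/\alpha)/\alpha}$, which is small when $\alpha\gg\ln L$. Finally, for large $L$ and $1\le\alpha\le\sqrt L/\ln^2L$, this overlap can be maintained for unlimited time, and hence over the entire sequence.

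**Keywords:** associative memory, delay, synaptic pruning, storage capacity, macrodynamical equations

## 1 Introduction

Pruning a correlation-type associative memory raises its capacity per synapse, particularly when the weakest synapses are the ones removed [2–4]. The network as a whole nevertheless stores less. Miyoshi and Okada [1] avoided this loss by supplying $L$ delayed synapses for each pair of neurons and retaining a fraction $1/L$ of them. They obtained the limiting capacity $2/\pi$ for random pruning, and $(4/\pi)\ln L$ for systematic pruning, which keeps the strongest synapses. To our knowledge, the latter is the best capacity reported for this model.

That analysis leaves three questions open. First, it uses the Yanai–Kim theory [5], which assumes Gaussian cross-talk and keeps only some of its correlations. Path-integral solutions are available for networks without delay [6–8]. Second, it lets $N\to\infty$ at a fixed time, and so follows a vanishing fraction of the sequence. Third, it prunes all neurons alike, although only the total number of synapses is constrained.

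Unequal connectivity is known to help static memories. Stauffer et al. [9] simulated a fully connected core with sparse surroundings, and McGraw and Menzinger [10] observed that hubs retain their part of a pattern. Replica calculations on scale-free graphs give a larger retrieval region at the price of a smaller overlap [11, 12]. We borrow the idea of a core from these works and determine how much nonuniform pruning can gain in the delayed network.

We consider local rules, in which a weight depends only on its own correlation sum, its delay, the groups of its two neurons and an independent coin toss. We first prove macrodynamical equations for this class. For uniform pruning they give the exact capacity at every $L$. This confirms the two leading laws of [1] and supplies their next terms, but it also shows that the underlying finite-$L$ theory is not exact.

Next, we show that systematic pruning around a core raises the capacity from order $\ln L$ to order $\sqrt L$, and that no local rule with $N^2$ synapses has a higher order. We also find the asymptotically optimal overlap for $1\le\alpha=o(\sqrt L)$. As with uniform pruning, the overlap near capacity tends to zero as $L$ grows. If a fixed overlap $m\in(0,1)$ is required, the optimal load remains logarithmic and is asymptotically $1/m^2$ times that of [1]. Lastly, for large $L$ and $1\le\alpha\le\sqrt L/\ln^2L$, we prove recall of the entire sequence, even from slightly corrupted cues.

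## 2 Delayed Network

### 2.1 Model

The network stores $P=2\lceil\alpha N/2\rceil$ patterns $\xi^\mu\in\{\pm1\}^N$ with independent unbiased components. Pattern indices are read modulo $P$. The neurons obey

$$
x_i^t=\operatorname{sgn}(u_i^t),\qquad u_i^t=\sum_{l=1}^L\sum_{j\ne i}W_{ij}^lx_j^{t-l},\tag{1}
$$

with $\operatorname{sgn}(0)=1$. This is the network of [1], with the conventions that the sequence is a cycle of even length and that there are no self-connections. Unless stated otherwise, $x^t=\xi^t$ for $-L<t\le0$. The overlap at time $t$ is $N^{-1}\sum_i\xi_i^tx_i^t$.

A *local rule* divides the neurons, independently of the patterns, into finitely many groups $G_a$ with $|G_a|/N\to p_a>0$. For $i\in G_a$ and $j\in G_b$ it sets

$$
W_{ij}^l=\frac{\sqrt P}{N}\,\omega_{ij}^lf_{ab}^l(T_{ij}^l),\qquad T_{ij}^l=\frac1{\sqrt P}\sum_\mu\xi_i^\mu\xi_j^{\mu-l}.\tag{2}
$$

The masks $\omega_{ij}^l\in\{0,1\}$ have means $\theta_{ab}^l$ and are independent of one another and of the patterns. Each $f$ is odd, with $zf(z)\ge0$ and $|f(z)|\le C(1+|z|)$. Both $f$ and the indicator of $f\ne0$ have finitely many discontinuities. The number of groups and the data $p,\theta,f$ may depend on $L$ and $\alpha$, but not on $N$.

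For a standard Gaussian $z$, and for each triple $(a,b,l)$, put

$$
J=\theta\,\mathbb E[zf(z)],\qquad K=\theta\,\mathbb E[f(z)^2],\qquad c=\theta\Pr[f(z)\ne0].
$$

Thus $c$ is the connecting rate. We assume that every group receives input, that is, each $a$ has some $K_{ab}^l>0$. A rule is *admissible* if

$$
\sum_{a,b,l}p_ap_bc_{ab}^l\le1,\tag{3}
$$

so that at most $(1+o(1))N^2$ synapses survive. Multiplying all inputs of a group by a positive constant does not affect (1).

Define $z_c$ by $\Pr[|z|>z_c]=c$, and let $\kappa(c)=\mathbb E[z^2;|z|>z_c]$. *Random pruning* at rate $c$ has $f(z)=z$ and $\theta=c$. *Systematic pruning* has $f(z)=z\mathbf 1_{|z|>z_c}$ and $\theta=1$, so that $J=K=\kappa(c)$.

For every rule and every $\lambda\ge0$,

$$
J^2\le K\kappa(c),\qquad c\le\kappa(c)\le\sqrt{3c},\qquad\kappa(c)\le\lambda c+2e^{-\lambda/2}.\tag{4}
$$

Indeed, $\kappa(c)$ is the maximum of $\mathbb E[z^2;\mathcal E]$ over events $\mathcal E$ of probability $c$. This and the Cauchy–Schwarz inequality give the first two statements. The last follows from $z^2\le\lambda+(z^2-\lambda)_+$ and $\Pr[z^2>r]\le e^{-r/2}$. As $c\to0$, the Gaussian tail expansion gives

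$$
\frac{\kappa(c)}c=z_c^2+2+o(1)=2\ln\frac1c-\ln\ln\frac1c+2-\ln\pi+o(1).\tag{5}
$$

### 2.2 Exact Dynamics of the Macroscopic Order Parameters

Write $M(y)=\operatorname{erf}(y/\sqrt2)$, and let $\zeta_t^a$ be independent standard Gaussians. For $t\le0$, set $m_t^a=1$, $U_t^a=0$ and $\eta_t^a=\zeta_t^a/\sqrt{p_a}$. For $t\ge1$, define

$$
s_t^a=\sum_{b,l}p_bJ_{ab}^lm_{t-l}^b,\qquad\beta_t^a=\sum_{b,l}p_bJ_{ab}^l\eta_{t-l}^b,\tag{6}
$$

$$
(\sigma_t^a)^2=\alpha\operatorname{Var}\beta_t^a+\alpha\sum_{b,l}p_b\big(K_{ab}^l-(J_{ab}^l)^2\big),\tag{7}
$$

$$
m_t^a=M\Big(\frac{s_t^a}{\sigma_t^a}\Big),\qquad U_t^a=\frac1{\sigma_t^a}M'\Big(\frac{s_t^a}{\sigma_t^a}\Big),\qquad\eta_t^a=\frac{\zeta_t^a}{\sqrt{p_a}}+U_t^a\beta_t^a.\tag{8}
$$

The two terms of (7) are the cross-talk and the pruning noise. Each $\beta_t^a$ is a nonnegative combination of the $\zeta$'s, in which $\zeta_{t-l}^b$ has coefficient at least $\sqrt{p_b}J_{ab}^l$. Hence

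$$
(\sigma_t^a)^2\ge\alpha\sum_{b,l}p_bK_{ab}^l>0,\tag{9}
$$

with equality in the first inequality at $t=1$.

**Theorem 1.** *Fix $L$, $\alpha>0$, a local rule and $t\ge1$. As $N\to\infty$, the empirical distribution of $\xi_i^tu_i^t$ over $i\in G_a$ converges in probability to the Gaussian law with mean $s_t^a$ and variance $(\sigma_t^a)^2$. In particular, the overlap converges to $m_t=\sum_ap_am_t^a$. The convergence holds simultaneously for all $P$ starting positions in the sequence.*

The proof is in Appendix A. We say that a rule *recalls* at $\alpha$ if $\liminf_{t\to\infty}m_t>0$. Its storage capacity $\alpha_C$ is the supremum of such $\alpha$. This is the order of limits used in [1].

### 2.3 Steady State Analysis and Discussion

Call a rule *uniform* if it has one group and the same $f,\theta$ at all delays. Put $\Delta=K/J^2-1\ge0$ and $w(y)=yM'(y)/M(y)$. Since $1/w(y)=\int_0^1e^{y^2(1-r^2)/2}dr$, the function $w$ decreases from 1 to 0. Define

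$$
A(y)=\frac{LM(y)^2}{y^2}\left[\Delta+\frac1{(1-w(y))(1+w(y)/L)}\right]^{-1}.\tag{10}
$$

This function tends to zero at both ends of $(0,\infty)$. A comparison argument gives the following result (see Appendix B).

**Theorem 2.** *For every uniform rule and every $L\ge1$, we have $\alpha_C=\max_{y>0}A(y)$. If $\alpha\le\alpha_C$, then $m_t\to M(y)$, where $y$ is the largest solution of $A(y)=\alpha$. If $\alpha>\alpha_C$, then $m_t\to0$.*

With $J=1$, the steady cross-talk variance is therefore $\alpha L/[(1-LU)(1+U)]$. For $L=1$ without pruning, (10) returns the known capacity $0.269$ [6, 7].

With delays, this variance differs from the integral in [1, 5]. The coefficient of $\alpha U^2$ is $L^3-L^2+L$ here and $(2L^3+L)/3$ there. The reason is that the earlier recursion omits correlations between $\beta_t$ and $\zeta_r$ that pass through intermediate times. For the unpruned network, Theorem 2 gives $\alpha_C/L\to\max_yM(y)^2(1-w(y))/y^2$. Numerically this is about $0.187$, rather than the reported $0.195$.

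## 3 Synaptic Pruning

### 3.1 Uniform Pruning

Let $L,\Delta\to\infty$. Since $M(y)/y$ is strictly decreasing, the maximizers of (10) satisfy $y\to0$ and $\Delta y^2\to\infty$. With $x=y^2/3$, we have $M^2/y^2=(2/\pi)(1-x+O(x^2))$ and $1-w=x+O(x^2)$. Thus, in this range,

$$
A(y)=\frac{2L}{\pi\Delta}\left[1-(1+o(1))\Big(x+\frac1{\Delta x}\Big)\right],
$$

and the maximum occurs at $x\sim\Delta^{-1/2}$. At rate $1/L$, random pruning has $\Delta=L-1$ and systematic pruning has $\Delta=1/\kappa(1/L)-1$. Using (5), we obtain

$$
\alpha_C^{\rm random}=\frac2\pi\Big(1-\frac{2+o(1)}{\sqrt L}\Big),\qquad
\alpha_C^{\rm systematic}=\frac2\pi\big(2\ln L-\ln\ln L+2-\ln\pi\big)+o(1).\tag{11}
$$

In the systematic case, the overlap at capacity has order $(\ln L/L)^{1/4}$. We shall see that no admissible one-group rule improves this capacity by more than $o(1)$. Further progress therefore requires treating neurons unequally.

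### 3.2 Pruning around a Core

Take a core $G_0$ containing a fraction $p$ of the neurons, and let $G_1$ be the rest. Cut all synapses leaving $G_1$. Prune the synapses from $G_0$ to $G_a$ systematically, at rate $c_a$ for every delay. This rule is admissible if $Lp^2c_0+Lpc_1\le1$.

Scale the inputs so that $pJ_{a0}^l=1$, and put $\Delta_a=1/\kappa(c_a)-1$. By (6)–(8), the core follows the uniform equations at loading rate $\alpha/p$ with $\Delta=\Delta_0$. The two groups have the same $s_t$ and $\beta_t$, and their noise variances differ by $\alpha L(\Delta_1-\Delta_0)/p$. If the core recalls, Theorem 2 therefore shows that $s_t^a/\sigma_t^a$ converges to a positive limit $y_a$, with

$$
\frac1{y_1^2}=\frac1{y_0^2}+\frac{\alpha(\Delta_1-\Delta_0)}{pLM(y_0)^2}
\le\frac1{y_0^2}+\frac{\alpha}{pL\kappa(c_1)M(y_0)^2}.\tag{12}
$$

We first choose the parameters for a large capacity. For $L\ge20$, let

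$$
p=4.4/\sqrt L,\qquad c_0=0.05,\qquad c_1=0.03/(pL).
$$

The sum in (3) is at most $0.998$. Here $\Delta_0<2.59$, and at $y=1.2$ we have $M^2/y^2>0.411$ and $1/(1-w)<2.54$. Hence $A(1.2)>0.08L$. If $\alpha\le0.35\sqrt L$, then $\alpha/p<0.08L$, so $y_0\ge1.2$ and both groups recall.

By (5) and (12), the overlap at $\alpha=0.35\sqrt L$ is at least a constant times $L^{-1/4}\sqrt{\ln L}$. For large $L$ this exceeds the overlap of uniform systematic pruning at its own, much smaller, capacity.

We next choose the parameters for a large overlap. Let $L\to\infty$ and $1\le\alpha=o(\sqrt L)$. Put

$$
\epsilon=\max\Big\{\Big(\frac{\alpha^2}L\Big)^{1/3},\frac1{\ln L}\Big\},\qquad p=\frac{\epsilon^2}\alpha,\qquad c_0=\frac{\alpha^2}{\epsilon^3L},\qquad c_1=\frac{1-\epsilon}{pL}.
$$

Then $c_0\le1$ and $Lp^2c_0=\epsilon$, so the rule is admissible. Since $\kappa(c_0)\ge c_0$, we have $A(y)\ge Lc_0M(y)^2(1-w(y))/y^2$. The load of the core is $\alpha/p=\epsilon Lc_0$, and $\epsilon\to0$. Therefore $y_0\to\infty$.

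Set $y_*^2=2\ln(L/\alpha)/\alpha$. Equations (5) and (12) give $y_1^{-2}\le o(1)+(1+o(1))y_*^{-2}$. Along subsequences on which $y_*$ is bounded, this gives $y_1\ge(1-o(1))y_*$. Along those on which $y_*\to\infty$, it gives $y_1\to\infty$. Since $M$ is concave and $M(0)=0$, in both cases

$$
\lim_{t\to\infty}m_t\ge(1-o(1))M(y_*).\tag{13}
$$

### 3.3 Limits of Local Pruning

Now take any admissible rule. From (4), (6), (9) and the Cauchy–Schwarz inequality,

$$
\alpha\,(s_t^a/\sigma_t^a)^2\le\sum_{b,l}p_b\kappa(c_{ab}^l)(m_{t-l}^b)^2.
$$

Let $Y_a=\limsup_ts_t^a/\sigma_t^a$ and $v_a=M(Y_a)^2$. Then

$$
\alpha Y_a^2\le\sum_{b,l}p_b\kappa(c_{ab}^l)v_b,\qquad v_a\le\min\Big\{1,\frac2\pi Y_a^2\Big\}.\tag{14}
$$

For one group, recall therefore requires $\alpha\le(2/\pi)\sum_l\kappa(c^l)$. The function $\kappa$ is increasing and concave, because $\kappa'(c)=z_c^2$. Hence $\alpha_C\le(2/\pi)L\kappa(1/L)$, which proves the assertion made after (11).

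For several groups, (14) and $\kappa(c)^2\le3c$ give

$$
\Big(\frac{\pi\alpha}2v_a\Big)^2\le\Big(3\sum_{b,l}p_bc_{ab}^l\Big)\Big(L\sum_bp_bv_b^2\Big).
$$

Multiply by $p_a$, sum over $a$ and use (3). Unless all $v_a$ vanish, we obtain $(\pi\alpha/2)^2\le3L$.

To bound the overlap, let $Z=\sum_ap_aY_a^2$. The last inequality of (4), together with (3) and (14), gives

$$
\alpha Z\le\lambda+2Le^{-\lambda/2}\sum_bp_bv_b\le\lambda+\frac{4L}\pi e^{-\lambda/2}Z.
$$

For $1\le\alpha\le\sqrt L$, choose $\lambda=2\ln(L/\alpha)+2\ln\ln L$. The last term becomes $4\alpha Z/(\pi\ln L)$, so $Z\le(1+o(1))y_*^2$, uniformly over rules. By concavity,

$$
\limsup_tm_t\le\sum_ap_aM(Y_a)\le M(\sqrt Z)\le(1+o(1))M(y_*).
$$

Together with Section 3.2, this proves our main result.

**Theorem 3.**

(i) *For $L\ge20$, the supremum $\alpha_C^*$ of the capacities of admissible local rules satisfies*

$$
0.35\sqrt L\le\alpha_C^*\le\frac2\pi\sqrt{3L}<1.11\sqrt L.
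$$

(ii) *If $L\to\infty$ and $1\le\alpha=o(\sqrt L)$, the supremum of $\limsup_tm_t$ over admissible local rules is*

$$
(1+o(1))\operatorname{erf}\sqrt{\frac{\ln(L/\alpha)}\alpha}.
$$

*Both lower bounds are achieved by systematic pruning around a core, for which $m_t$ converges.*

For example, take $\alpha=(4/\pi)\ln L$ with $L$ large. Uniform systematic pruning has lost the sequence, by (11), whereas the overlap of the core rule tends to $\operatorname{erf}(\sqrt\pi/2)\approx0.79$. At a fixed overlap $m\in(0,1)$, the optimal load is asymptotic to $\ln L/(\operatorname{erf}^{-1}m)^2$. By (10), uniform systematic pruning reaches only $m^2$ times this value.

### 3.4 Recall of the Entire Sequence

One passage through the sequence takes $P$ steps, which is beyond the fixed times of Theorem 1. To control all times, we make the core accurate enough to correct arbitrary small sets of errors, and we place a relay group between it and the remaining neurons.

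Write $\ell=\ln L$, and assume $1\le\alpha\le\sqrt L/\ell^2$. Take three groups, with $p_0=(L\ell)^{-1/2}$ and $p_1=1/(\alpha\ell^{5/2})$. Keep all synapses within $G_0$. Prune those from $G_0$ to $G_1$ and from $G_1$ to $G_2$ systematically, at the respective rates

$$
c_1=\frac{\alpha\ell^2}{\sqrt L},\qquad c_2=\frac{1-2/\ell}{p_1L},
$$

and cut all others. The three contributions to (3) are at most $1/\ell$, $1/\ell$ and $1-2/\ell$, so the rule is admissible for large $L$. Appendix C proves the following.

**Theorem 4.** *For every $\gamma>0$ there is $L_0$ with the following property. Fix $L\ge L_0$ and $1\le\alpha\le\sqrt L/\ln^2L$, and use the rule above. There is $t_0$, independent of $N$, such that with probability tending to one as $N\to\infty$,*

$$
\frac1N\sum_i\xi_i^{\nu+t}x_i^t\ge(1-\gamma)\operatorname{erf}\sqrt{\frac{\ln(L/\alpha)}\alpha}\qquad\text{for all }t\ge t_0.
$$

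*This holds simultaneously for every position $\nu$ and every initial condition in which each $x^t$, $-L<t\le0$, differs from $\xi^{\nu+t}$ in at most $N/L^3$ neurons.*

## 4 Conclusions

The logarithmic capacity of the pruned delayed network comes from spreading its synapses evenly over the neurons. With the same correlation weights and the same total number of synapses, group-dependent thresholds give a capacity of order $\sqrt L$. This order is optimal among local rules. We also obtained the exact capacity of uniform pruning, and the asymptotically optimal overlap for $1\le\alpha=o(\sqrt L)$.

The best constant in the square-root law remains undetermined. Recall for unlimited time has been proved only up to $\sqrt L/\ln^2L$, and our upper bounds do not cover iterative or nonlocal learning.

## Appendix A: Derivation of the Macrodynamical Equations

We first treat polynomial synapses and neurons, and then approximate. Tree expansions of this kind appear in [13]. Related cactus expansions for nonlinear random matrices and iterative algorithms appear in [14, 15]. The picture of a nonlinear synapse as a linear synapse plus noise is due to Sompolinsky [2].

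### A.1 Polynomial networks

In (2), replace each $f(T_{ij}^l)$ by a finite sum $\sum_{k\text{ odd}}\gamma_kH_k$, where the coefficients depend on $(a,b,l)$ and

$$
H_k=P^{-k/2}\sum_{\mu_1,\dots,\mu_k\ \text{distinct}}\ \prod_{r=1}^k\xi_i^{\mu_r}\xi_j^{\mu_r-l}.
$$

We have $H_{k+1}=TH_k-k(1-\frac{k-1}P)H_{k-1}$. Thus $H_k$ is a polynomial in $T=T_{ij}^l$ whose coefficients tend to those of the $k$th Hermite polynomial. Put $J=\theta\gamma_1$ and $K=\theta\sum_kk!\gamma_k^2$. Also replace the sign function at time $t$ in $G_a$ by an odd polynomial $F_t^a$.

Consider the scalar process $u^t=s_t^a\xi^t+\sigma_t^az^t$, with independent signs $\xi^t$ and standard Gaussians $z^t$. Its parameters follow (6)–(8), modified by

$$
m_t^a=\mathbb E[\xi^tF_t^a(u^t)],\qquad U_t^a=\mathbb E[(F_t^a)'(u^t)],\qquad q_t^a=\mathbb E[F_t^a(u^t)^2].
$$

Here $\zeta_t^a$ has variance $q_t^a$, each term of the sum in (7) is multiplied by $q_{t-l}^b$, and $q_t^a=1$ for $t\le0$.

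**Lemma 1.** *In the polynomial network, the average over $G_a$ of any fixed monomial in the $u_i^t$ and $\xi_i^\mu$ has expectation converging to its value in the scalar process. Its fourth central moment is $O(N^{-2})$.*

*Proof.* **Expansion.** Repeated substitution of the dynamics gives a finite sum over rooted trees with ordered children. An edge $e$ from a parent to a child has a delay $l_e$ and a degree $k_e$. The pattern factors at the root and at the leaves, whose indices are fixed, are called *marks*.

A labelling assigns a neuron to each vertex, with different neurons at the ends of each edge. It also assigns $k_e$ distinct pattern indices to each edge $e$. An index $\mu$ on an edge from neuron $i$ to neuron $j$ defines a *strand* joining the *sites* $(i,\mu)$ and $(j,\mu-l_e)$. Two strands of one edge share no site. The expectation of the pattern product is one if every site meets an even number of strand ends and marks, and zero otherwise.

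The *type* of an even labelling records which neurons coincide and which sites coincide. There are finitely many types. A connected component of strands is *pinned* if it contains a marked site, and *free* otherwise. Suppose a type has $V$ neurons, $R$ free components and $n$ edges, and put $D=\sum_e(k_e-1)$. One index determines all others in a component, and a mark determines them in a pinned component. Each edge carries the factor $P^{(1-k_e)/2}/N$. The type therefore contributes

$$
O\big(N^{V-1+R-n-D/2}\big).\tag{15}
$$

**The exponent.** List the strands component by component, in any order. A strand is *new* if it is the first listed strand of its edge, and *old* otherwise. Add the strands in this order as links between neurons, and call a strand *useful* if it joins two previously separate clusters. Exactly $V-1$ strands are useful, and all of these are new.

Let the *cost* of a component be its number of useless new strands plus half its number of old strands. The exponent in (15) is $R$ minus the total cost.

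We claim that a free component costs at least one. If it has no old strand, this holds because it contains a cycle. Suppose it has an old strand and costs at most one. Then it has at most two old strands, and its new strands form a forest on the earlier clusters. All degrees are even, so every cut is crossed an even number of times. Each new strand must therefore be accompanied by an old strand of the same edge.

If a new strand exists, the component has at most four strands, two of which are disjoint. It is then a four-cycle of sites on two neurons. At most one of its strands is useful, so at least three are old, a contradiction. The component thus consists of exactly two old strands with the same ends, and its cost is one. This proves the claim.

The exponent is consequently at most zero. A type survives in the limit only if, in every order, each free component costs one and each pinned component costs zero.

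**Surviving types.** Suppose a component contains a strand of an edge $e$ with $k_e>1$. When listed last, it has an old strand. It is therefore free and consists of this strand and a strand of another edge $e'$, with $k_{e'}>1$. Every other strand of $e$ is also paired with $e'$. Otherwise, listing the two components first would make the second contain one old and one new strand. By symmetry, the strands of $e$ and $e'$ are completely matched.

All remaining components consist of degree-one edges. A free one, listed first, has exactly one useless strand and even degrees. It therefore forms a simple cycle on the neurons.

Consider the multigraph formed by the tree edges on the $V$ neurons. The cycles just found and the matched pairs are edge-disjoint cycles of this graph. Each accounts for exactly one useless new strand, so there are $n-V+1$ of them. They thus form a basis of the cycle space. Hence the graph is a cactus: these are its only simple cycles, and the pinned edges are its bridges.

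Direct the edges from parent to child. Every neuron is reachable from the root, so bridges point away from the root. Likewise, a cycle either is directed, or consists of two directed paths from its neuron nearest the root to a common end. The pattern index falls by $l_e$ along each edge and must be consistent around the cycle. For large $P$, this excludes directed cycles and forces the two paths to have equal total delay. Counting incoming edges shows that an interior neuron of a path represents one tree vertex, and the common end represents two.

Conversely, take such a cactus, with bridge indices that make every site even. It is realized by $(1+o(1))P^R\prod|G_b|$ labellings, where the product runs over its neurons. The limiting sum thus factorizes over bridges and cycles.

**Evaluation.** We use induction on the largest time of a factor $u^t$ in the monomial. All parts of the cactus hanging below the root's bridges and cycles involve earlier times. Each factor $u^t$ at the root either starts a bridge or is paired with another factor in a cycle.

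Below a bridge with index $\mu$, the sum is $\mathbb E[\xi^{\mu-l}x^{t-l}]=m_{t-l}^b\mathbf 1_{\mu=t}$. Bridges therefore replace $u^t$ by $s_t^a\xi^t$.

In a degree-one cycle, the free index and the normalization give $\alpha$, and each edge gives $J$. An interior vertex at time $r$ in $G_b$ gives $p_bU_r^b$, because choosing the child that continues the path differentiates $F_r^b$. The common end gives $p_b\mathbb E[x^rx^{r'}]=p_bq_r^b\mathbf 1_{r=r'}$. Since the two total delays agree, only root factors with equal times can be paired. Unrolling (6) and (8) shows that the sum over both paths is $\alpha\operatorname{Var}\beta_t^a$.

Cycles of length two need a correction, because their edges share a mask and may have higher degree. In degree $k$ there are $k!$ matchings. These cycles therefore give $\alpha p_bKq_{t-l}^b$ in place of $\alpha p_bJ^2q_{t-l}^b$. The total weight of a pair is thus $(\sigma_t^a)^2$.

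Finally, evenness at the root amounts to averaging over the signs $\xi^\mu$. We have obtained Wick's formula for the scalar process.

**Fluctuations.** Expand the fourth central moment over four labelled trees. A term vanishes if one tree shares no neuron with the others, or if the union is not even. Otherwise the union has at most two clusters, and hence at least $V-2$ useful strands. The same count bounds the sum by $O(N^2)$. Dividing by $|G_a|^4$ completes the proof. ∎

By cyclic symmetry, Markov's inequality and a union bound, the empirical moments converge simultaneously for all $P$ starting positions. So do the empirical laws, since the limiting laws are determined by their moments.

### A.2 A norm bound

Write $|v|_1=N^{-1}\sum_i|v_i|$, $|v|_2=(N^{-1}\sum_iv_i^2)^{1/2}$ and $\|B\|_*=\sup_{|v|_2\le1}|Bv|_1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

**Lemma 2.** *Let $g$ be odd, with $\bar g^2=\mathbb E\,g(T_{12}^l)^2$. Let $B_{ij}=N^{-1/2}\omega_{ij}g(T_{ij}^l)$ for $i\ne j$ and $B_{ii}=0$, with masks of common mean $\theta$. Then $\mathbb E\|B\|_*\le C_\alpha\bar g$ for large $N$.*

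*Suppose also that $\alpha\ge1$ and that $I,I'$ are disjoint sets of neurons. With probability tending to one, the conditional expectation of $\|B_{I\times I'}\|_*$ given the patterns on $I'$ is at most $C\bar g$, for an absolute constant $C$.*

*Proof.* Condition on the patterns on $I'$. The rows $r_i=\sqrt N(B_{ij})_{j\in I'}$, $i\in I$, are independent and have a common second-moment matrix $\Sigma$. Symmetrization and contraction [16] give, with independent random signs $\varepsilon_i$,

$$
\mathbb E\sup_{\|v\|\le1}\sum_i\big(|r_i\cdot v|-\mathbb E|r_i\cdot v|\big)\le4\,\mathbb E\Big\|\sum_i\varepsilon_ir_i\Big\|\le4\sqrt{N\operatorname{tr}\Sigma}.
$$

The conditional expectation of $\|B_{I\times I'}\|_*$ is thus at most $5\|\Sigma\|^{1/2}$.

Expand $g(P^{-1/2}\sum_\mu y_\mu)=\sum_S\hat g_{|S|}\prod_{\mu\in S}y_\mu$ on $\{\pm1\}^P$. Parseval's identity gives $\hat g_k^2\le\bar g^2/\binom Pk$. Only odd $k$ occur. Since $P$ is even, $k=P$ does not occur. For $j\ne j'$,

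$$
\Sigma_{jj'}=\theta^2\sum_S\hat g_{|S|}^2\prod_{\mu\in S}\xi_j^\mu\xi_{j'}^\mu.
$$

Let $\Xi$ be the $N\times P$ pattern matrix. The levels $k=1$ and $k=P-1$ each contribute norm at most $\bar g^2\|\Xi\|^2/P$. The remaining diagonal is at most $\bar g^2$. By orthogonality, the remaining off-diagonal part $\Gamma$ satisfies $\mathbb E\|\Gamma\|_F^2\le N^2\bar g^4/\binom P3$. Therefore

$$
\|\Sigma\|\le\bar g^2\big(1+2\|\Xi\|^2/P\big)+\|\Gamma\|_F.
$$

We have $\|\Xi\|\le C(\sqrt N+\sqrt P+r)$ with probability at least $1-2e^{-r^2}$ [17, Theorem 4.4.5]. This proves the second assertion, and also gives $\mathbb E\|B_{I\times I'}\|_*\le C_\alpha\bar g$. The first assertion follows because $B$ is four times the average of $B_{I\times I^c}$ over all subsets $I$. ∎

### A.3 Proof of Theorem 1

Fix a time horizon and a small $\epsilon>0$. Hats denote quantities of a polynomial network, chosen as follows. Truncate the Hermite series of each $f$ within $\epsilon$ in Gaussian $L^2$. Then, successively in $t$, choose an odd polynomial $F_t^a$ within $\epsilon$ of the sign function in $L^2$ of the law of $\hat s_t^a\xi+\hat\sigma_t^az$. Polynomials are dense for this symmetric Gaussian mixture.

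Gaussian integration by parts gives $\hat U=\mathbb E[zF(\hat u)]/\hat\sigma$. Induction and (9) then show that $\hat\sigma>0$ for small $\epsilon$, and that all parameters converge to those of (6)–(8) as $\epsilon\to0$.

Apply Lemma 2 to each block. By the central limit theorem and uniform integrability, $\mathbb E\|W^l\|_*=O(1)$ and $\limsup_N\mathbb E\|W^l-\hat W^l\|_*=O(\epsilon)$. Moreover,

$$
|u^t-\hat u^t|_1\le\sum_l\Big(\|W^l\|_*\,|x^{t-l}-\hat x^{t-l}|_2+\|W^l-\hat W^l\|_*\,|\hat x^{t-l}|_2\Big).\tag{16}
$$

We show by induction that $|u^t-\hat u^t|_1$ and $|x^t-\hat x^t|_2$ tend to zero in probability, as first $N\to\infty$ and then $\epsilon\to0$. Equation (16) gives the first statement from the second at earlier times.

For any $\tau>0$, the fraction of neurons with $\operatorname{sgn}u_i^t\ne\operatorname{sgn}\hat u_i^t$ is at most

$$
N^{-1}\#\{i:|\hat u_i^t|\le\tau\}+|u^t-\hat u^t|_1/\tau.
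$$

By Lemma 1, the first term has limit $O(\tau)$, and $|\operatorname{sgn}\hat u^t-\hat x^t|_2$ has limit at most $\epsilon$. Letting $\tau\to0$ completes the induction.

The limiting empirical laws therefore pass to the true network. The matrix norms do not depend on the starting position, so the convergence is simultaneous over all positions. ∎

## Appendix B: Derivation of the Steady State

Scale to $J=1$. Put $y_t=s_t/\sigma_t>0$ and $w_t=w(y_t)$, so that $U_t=w_tm_t/s_t$. For $r$ in the window $t-L\le r<t$, define

$$
\rho(t,r)=\frac{\operatorname{Cov}(\beta_t,\eta_r)}{s_tm_r}\ge0,\qquad
\bar\rho_t=\sum_r\frac{m_r}{s_t}\rho(t,r)=\frac{\operatorname{Var}\beta_t}{s_t^2}.
$$

Thus $\bar\rho_t$ is an average of the $\rho(t,r)$, and (7) becomes

$$
y_t^{-2}=\alpha\big(\bar\rho_t+L\Delta/s_t^2\big).\tag{17}
$$

For $r<r'$ in a window, (8) gives

$$
\operatorname{Cov}(\eta_{r'},\eta_r)=w_{r'}m_{r'}m_r\rho(r',r),\qquad\operatorname{Var}\eta_r=1+w_r^2m_r^2\bar\rho_r,\tag{18}
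$$

where terms containing $w$ at a nonpositive time are read as zero.

Fix $y>0$, write $m=M(y)$ and $w=w(y)$, and let

$$
\Psi(\rho)=w\rho+\frac{1-w(1-w)\rho m^2}{Lm^2}.
$$

This affine map has slope in $(0,1)$ and fixed point $\rho_*=[Lm^2(1-w)(1+w/L)]^{-1}$. For $0\le\rho\le\rho_*$ the numerator is positive, since $w(1-w)\rho_*m^2=w/(L+w)$. Also,

$$
\rho_*+\frac\Delta{Lm^2}=\frac1{y^2A(y)}.\tag{19}
$$

Let $0\le\rho\le\rho_*$. Suppose that $y_r\ge y$ and $\rho(r,\cdot)\le\rho$ at all positive times $r$ in the window of $t$. Then $m_r\ge m$ and $w_r\le w$. Summing (18) over the window gives

$$
\operatorname{Cov}(\beta_t,\eta_r)\le w\rho\,m_r(s_t-m_r)+1+w^2\rho\,m_r^2,
$$

and hence

$$
\rho(t,r)\le w\rho+\frac{1-w(1-w)\rho m_r^2}{s_tm_r}\le\Psi(\rho).\tag{20}
$$

If instead $t>L$, with $y_r\le y$ and $\rho(r,\cdot)\ge\rho$ throughout the window, all these inequalities reverse.

Suppose $\alpha\le A(y)$. Induction using (17), (19) and (20) gives $\rho(t,\cdot)\le\rho_*$ and $y_t\ge y$ for all $t\ge1$.

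Conversely, let $Y=\limsup y_t$, which is finite by (9), and take $y>Y$. Eventually $y_t\le y$. Starting from $\rho=0$, repeated use of the reversed form of (20) gives $\liminf\bar\rho_t\ge\Psi^k(0)$ for every $k$. Thus $\liminf\bar\rho_t\ge\rho_*$, and (17) and (19) give $\alpha Y^2\le y^2A(y)$. Letting $y\downarrow Y$ shows that either $Y=0$ or $\alpha\le A(Y)$.

Hence $y_t$ converges to the largest $y$ with $A(y)\ge\alpha$ if there is one, and to zero otherwise. This proves Theorem 2. ∎

## Appendix C: Proof of Recall for Unlimited Time

Take $L$ large. All estimates below hold with probability tending to one as $N\to\infty$. They are uniform in the starting position, which we write as $\nu=0$. Put $\delta=\exp(-\ell^{3/2}/8)$, which decreases faster than every power of $1/L$.

**Inputs from the exact patterns.** Let $h_i^t=\xi_i^t\sum_{l,j}W_{ij}^l\xi_j^{t-l}$. Apply Theorem 1 at the first step, for all starting positions. Simultaneously for all $t$, the empirical law of $h^t$ in $G_a$ approaches a Gaussian law whose ratio $y_a$ of mean to standard deviation satisfies

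$$
y_0^2=\frac{p_0L}\alpha\ge\ell^{3/2},\qquad
y_1^2=\frac{p_0L\kappa(c_1)}\alpha\ge\ell^{3/2},\qquad
y_2^2=\frac{p_1L\kappa(c_2)}\alpha=(1+o(1))y_*^2.
$$

Here $o(1)$ refers to $L\to\infty$ and is uniform in $\alpha$. In each of $G_0$ and $G_1$, at most a fraction $\delta$ of the $h_i^t$ are therefore at or below half the limiting mean.

**The core.** We use a union bound over error sets, in the tradition of Newman [18]. Let $n=|G_0|$. Scale the core weights to $B^l/L$, where $B^l_{ij}=n^{-1}\sum_\mu\xi_i^\mu\xi_j^{\mu-l}$ for $i\ne j$ and $B^l_{ii}=0$. The limiting mean of $h_i^t$ is then one.

For a vector $X$ of independent signs and a matrix $H$ with zero diagonal, the Hanson–Wright inequality [17, Theorem 6.2.1] states that

$$
\Pr[|X^\top HX|>r]\le2\exp\big(-C^{-1}\min\{r^2/\|H\|_F^2,\ r/\|H\|\}\big).
$$

For unit vectors $v,v'$, the quantity $n\,v^\top B^lv'$ is such a form, with $\|H\|_F^2\le P\le nL$ and $\|H\|\le2$. Hence $|v^\top B^lv'|>1/20$ has probability at most $2e^{-n/(C'L)}$.

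Put $k_0=\lfloor n/L^2\rfloor$. Take a $1/4$-net of at most $9^{k_0}$ unit vectors on each support of size $k_0$. There are $\exp(O(n\ell/L^2))$ choices of two net vectors and a delay. A union bound shows that every $k_0\times k_0$ submatrix of every $B^l$ has norm at most $1/10$.

Suppose each of the last $L$ core states has at most $k\le k_0$ errors. On any $k_0$ neurons, the resulting change of input has Euclidean norm at most $\sqrt k/5$. At most $4k/25$ inputs therefore change by $1/2$ or more, and the next state has at most $\delta n+k/6$ errors.

Initially $k\le N/L^3\le k_0$, and also $2\delta n\le k_0$. An error bound $k\ge2\delta n$ is preserved at each step, and improves to $\max\{2k/3,2\delta n\}$ after $L$ steps. Thus, after a time independent of $N$, the core has at most $2\delta n$ errors at every step.

**The other groups.** Scale the inputs of $G_1$ and $G_2$ so that the limiting variance of $h_i^t$ is one. If $G_b$ is the source group, then $\alpha K=1/(p_bL)\le1$. For fixed $\epsilon>0$ and each delay, consider

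$$
D_l=\sup_{|v|_2\le2\sqrt\epsilon}\ \frac1N\sum_{i\in G_{b+1}}\min\{1,\,L|(W^lv)_i|\}.
$$

Condition on the patterns of $G_b$. By Lemma 2, the conditional mean of $D_l$ is at most $CL\sqrt\epsilon$. The rows are conditionally independent, and changing one row changes $D_l$ by at most $1/N$. By the Efron–Stein inequality, the conditional variance is at most $1/N$. After enlarging $C$, we thus have $\sum_lD_l\le CL^2\sqrt\epsilon$.

Consequently, whenever each of the last $L$ source states has at most $\epsilon N$ errors, at most $CL^2\sqrt\epsilon\,N$ target inputs change by more than $1/L$.

Apply this first with $\epsilon=2\delta$. After $L$ further steps, $G_1$ always has at most $\delta_1N$ errors, where $\delta_1=\delta+CL^2\sqrt{2\delta}$. Apply it again with $\epsilon=\delta_1$. After another $L$ steps, the overlap of the whole network is always at least

$$
M(y_2-1/L)-O\big(L^2\sqrt{\delta_1}\big).
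$$

The error term decreases faster than every power of $1/L$, while $y_2\ge L^{-1/4}$. For large $L$, the overlap is therefore at least $(1-\gamma)M(y_*)$. This proves Theorem 4. ∎
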